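\documentclass{article}
\usepackage{fullpage}
\usepackage[numbers]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Property}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hc}{\mathcal{H}}
\newcommand{\rc}{\mathcal{R}}
\newcommand{\mdp}{\mathcal{M}}
\newcommand{\sub}{\operatorname{sub}}
\newcommand{\sm}{\operatorname{softmax}}

\title{Online Mirror Descent for Concave Utilities:\\ a Tight Lower Bound on Exploitability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Concave Utility Reinforcement Learning (CURL) can be solved as a mean-field game, by Fictitious Play (FP) or by Online Mirror Descent (OMD). Geist et al., who established this connection, bounded the exploitability by the square root of the suboptimality, and observed that OMD decreases it much faster than FP in practice. We show that the ranking is reversed in the worst case, and that the square root cannot be avoided for OMD. For every horizon $T$ and every predetermined schedule of nonnegative step sizes, we construct a smooth CURL problem on which each of the first $T$ iterates of OMD has exploitability $\Omega(1/\sqrt T)$. FP reaches $O(1/T)$ with the same budget. A single problem defeats all constant step sizes at once, and a constant step size attains the bound on the MDPs we use. As a consequence, no schedule improves the $1/T$ suboptimality of OMD, although long steps do accelerate projected gradient ascent on the same problems.
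\end{abstract}

\section{Introduction}

In Concave Utility Reinforcement Learning (CURL), an agent maximizes a concave function of its occupancy measure~\citep{hazan}. This covers tasks such as pure exploration, imitation and multi-objective control. \citet{geist} proved that the maximizers are the Nash equilibria of a potential Mean-Field Game (MFG). Progress can therefore be measured by the exploitability of this game which, unlike the suboptimality, can be computed without knowing the optimal value. Their Thm.~3 bounds the former by the square root of the latter, up to constants. A suboptimality of $O(1/T)$ thus gives an exploitability of $O(1/\sqrt T)$.

Two algorithms are compared in that work: Fictitious Play (FP)~\citep{perrin}, which here coincides with Frank-Wolfe, and Online Mirror Descent (OMD)~\citep{perolat}. OMD wins in all four experiments, most visibly in exploitability. For FP, the square root is known to be pessimistic, as one of the first $T$ iterates has exploitability $O(1/T)$~\citep{jaggi}. It is natural to expect at least as good a guarantee for OMD, perhaps after tuning its step size.

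Our main result is that no such guarantee exists. We work on MDPs with two actions and $\Theta(T)$ states, under the assumptions of~\citep[Thm.~3]{geist}. We first give a utility on which OMD keeps an exploitability of $\Omega(1/\sqrt T)$ for $T$ iterations, whatever its constant step size (Thm.~\ref{thm:constant}). We then prove the same bound for every predetermined schedule, even one that knows $T$ and takes arbitrarily long steps (Thm.~\ref{thm:general}). The bound is tight on these MDPs (Prop.~\ref{prop:upper}). To reach exploitability $\epsilon$, OMD thus needs $\Omega(\epsilon^{-2})$ policy evaluations in the worst case, on problems where FP needs $O(\epsilon^{-1})$.

\section{Background and Related Works}

We consider a finite MDP with discount factor $\gamma\in(0,1)$. We write $\mu_\pi$ for the normalized discounted state-action occupancy measure of a policy $\pi$, $M$ for the set of these measures, and $q_{\pi,r}$ for the state-action value function of $\pi$ under a reward $r$. The norm $\|\cdot\|$ is Euclidean, and $R$ is the diameter of $M$.

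\subsection{Utilities and Exploitability}

A utility is a differentiable concave function $F$ of the state-action distribution. The associated MFG has reward $\rc(\cdot,\mu)=\nabla F(\mu)$. The suboptimality and the exploitability of a policy are
\[
\sub(\pi)=\max_{\mu\in M}F(\mu)-F(\mu_\pi),\qquad
\phi(\pi)=\max_{\mu\in M}\langle \mu-\mu_\pi,\nabla F(\mu_\pi)\rangle .
\]
When $\nabla F$ is $\beta$-Lipschitz, the bounds of~\citet{geist} depend on the problem only through $\beta R^2$. We call $F$ \textbf{admissible} if $\beta R^2\le1$ and all rewards lie in $[-1,1]$. For such a utility, \citep[Thm.~3]{geist} gives
\begin{equation}
\phi(\pi)\le \sub(\pi)+\sqrt{2\sub(\pi)}.\label{eq:sqrt}
\end{equation}

\subsection{Algorithms}

\textbf{Fictitious Play.} FP computes the occupancy measure $\mu'_t$ of a best response to $\rc(\cdot,\mu_t)$, and sets $\mu_{t+1}=\mu_t+\frac{2}{t+2}(\mu_t'-\mu_t)$. The exploitability is the Frank-Wolfe gap. So, by~\citep[Thm.~2]{jaggi}, for $F$ admissible and $T\ge2$, the policies of FP satisfy
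\begin{equation}
\min_{t\le T}\phi(\pi_t)\le \frac{7}{T+2}.\label{eq:fp}
\end{equation}
Each best response reveals $\phi(\pi_t)$, so FP can return its best iterate.

\textbf{Online Mirror Descent.} Starting from $Q_0=0$, hence from the uniform policy, OMD iterates
\[
\pi_t=\sm(Q_t),\qquad Q_{t+1}=Q_t+\alpha_t\, q_{\pi_t,\rc(\cdot,\mu_{\pi_t})}.
\]
This is~\citep[Alg.~3]{geist} when $\alpha_t$ is constant. A \textbf{schedule} is any sequence of steps $\alpha_t\ge0$, and we write $S_t=\sum_{j<t}\alpha_j$.

\subsection{Related Works}

As far as we know, no lower bound of order larger than $1/T$ was available for the exploitability of OMD with a smooth concave utility, even for a small constant step size.

\textbf{OMD in games.} \citet{perolat} prove convergence in continuous time. \citet{muller} bound the regret of OMD, and point out the lack of comparable bounds on its exploitability. \citet{isobe} study regularized variants in discrete time. Our examples use the known fact that a softmax of cumulated rewards is slow to bring back an action it has discarded. This inertia underlies the lower bounds of~\citet{cai} for zero-sum games, the spurious stationary points of~\citet{chen}, and the exponential lower bounds of~\citet{anagnostides} for potential games. The last work is the closest, but its potentials are not concave. With a concave potential, Eq.~\eqref{eq:sqrt} limits what inertia can cost, and we show that this limit is reached.

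\textbf{Long steps.} The silver schedule accelerates gradient descent to the rate $T^{-\log_2(1+\sqrt2)}$~\citep{silver}, also with projections~\citep{bok}. Lower bounds for arbitrary schedules were developed in~\citep{tsai,ma,jung,ye}, and the silver rate is now known to be optimal~\citep{jeong}. From~\citet{ma} we borrow the plan of cutting a schedule at long steps that each activate new coordinates, of optimizing a product over the cuts, and of smoothing by a Moreau envelope. Huber functions are also usual in this line of work. Our new ingredients are a timer that relies on the saturation of the softmax, and a way to keep all iterates exploitable. Finally, acceleration is known to be impossible under relative smoothness alone~\citep{dragomir,aguirre}. These bounds concern the objective value and do not apply to our class, on which projected gradient methods do accelerate.

\section{OMD can be Slower than FP}

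Let $\mdp_N$ be the MDP with $N$ absorbing states, two actions $+$ and $-$, a uniform initial distribution and any discount factor. Then $\mu_\pi(s,\pm)=\pi(\pm|s)/N$ and $R^2=2/N$. Acting greedily after one policy evaluation gives a best response, so iterations of FP and OMD have the same cost.

\textbf{Reduction to the Cube.} We call $f:\R^d\to\R$ \textbf{$L$-regular} if it is convex, $\nabla f$ is $L$-Lipschitz, and $\|\nabla f\|_\infty\le L$ everywhere. We call $g=-\nabla f$ the \textbf{force}. Given a schedule, we define logits $\theta_t$, points $x_t$ and gaps $E_t$ by $\theta_0=0$ and
\begin{equation}
x_t=\tanh\theta_t,\qquad \theta_{t+1}=\theta_t+\alpha_tg(x_t),\qquad
E_t=\sum_{s=1}^d\big(|g_s(x_t)|-g_s(x_t)\,x_{t,s}\big),\label{eq:cube}
\end{equation}
with $\tanh$ applied coordinatewise. Every term of $E_t$ is nonnegative. A sum of $L$-regular functions of disjoint sets of coordinates is $L$-regular. Its components evolve independently, and their gaps add up.

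\begin{prop}\label{prop:cube}
Let $f$ be $L$-regular on $\R^d$, and $N\ge d$. There is an admissible utility on $\mdp_N$ such that, for every schedule $(\alpha_t)$, OMD run with steps $(4L\alpha_t)$ satisfies $\phi(\pi_t)\ge E_t/(8Ld)$ for all $t$.
\end{prop}
\begin{proof}
Let $\tilde f:\R^N\to\R$ be the sum of $\lfloor N/d\rfloor$ copies of $f/(4L)$ on disjoint coordinates, and let $\tilde g=-\nabla\tilde f$. Define
\[
x(\mu)_s=N\big(\mu(s,+)-\mu(s,-)\big),\qquad F(\mu)=-\tilde f(x(\mu))/N .
\]
Then $F$ is concave, with $\rc(s,\pm,\mu)=\pm\tilde g_s(x(\mu))\in[-1,1]$. The map $\mu\mapsto x(\mu)$ is $\sqrt2N$-Lipschitz, so we can take $\beta=\sqrt2\cdot\frac14\cdot\sqrt2N=1/R^2$.

Both actions lead to the same state, so their values at $s$ differ by $2\tilde g_s$. Moreover, $x(\mu_{\pi_t})_s=\tanh\frac{Q_t(s,+)-Q_t(s,-)}{2}$. With steps $4L\alpha_t$, each copy therefore follows Eq.~\eqref{eq:cube}. Hence
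\[
\phi(\pi_t)=\frac1N\sum_{s=1}^N\big(|\tilde g_s|-\tilde g_s\,x(\mu_{\pi_t})_s\big)=\frac{\lfloor N/d\rfloor}{N}\,\frac{E_t}{4L}\ge\frac{E_t}{8Ld}.\qedhere
\]
\end{proof}

Our goal is thus to obtain $E_t=\Omega(\sqrt T)$ with $d=O(T)$ and $L=O(1)$. We fix $\delta=1/100$, and let $h$ be the one-sided Huber function defined by
\[
h(0)=0,\qquad h'(r)=\min\{1,\max\{0,r/\delta\}\}.
\]
It is convex and nondecreasing, with $0\le h(r)\le\max\{r,0\}$. We will also use the bound $1+\tanh r\le2\exp(2r)$.

\textbf{Bounded Steps.} In the basic example, a coordinate $u$ drifts slowly, and eventually reverses the force on a coordinate $p$. By then, $p$ is too saturated to react.

\begin{prop}\label{prop:two}
For $\sigma\ge2^{14}$, the function
\[
f_\sigma(u,p)=-\frac{u}{2\sigma}+\frac{0.09\,p}{\sqrt\sigma}+\frac{0.1}{\sigma}\,h\big(u-0.3-\sqrt\sigma(1+p)\big)
\]
is $20$-regular. For every schedule, $E_t\ge0.01/\sqrt\sigma$ whenever $\sigma\le S_t\le2\sigma$.
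\end{prop}
\begin{proof}
The function is convex, and its gradient has Lipschitz constant at most $0.1(1+\sigma)/(\sigma\delta)\le20$. Writing $\lambda\in[0,1]$ for the value of $h'$, the forces are
\[
g_u=(0.5-0.1\lambda)/\sigma,\qquad g_p=(0.1\lambda-0.09)/\sqrt\sigma .
\]
At any time $j$ with $S_j\le0.6\sigma$, we have $u_j\le0.3$, so $\lambda_j=0$. If $S_t\in[\sigma,2\sigma]$, the steps taken at these times precede $t$ and sum to at least $0.6\sigma$. The logit of $p_t$ is therefore at most
\[
\frac{0.1(S_t-0.6\sigma)-0.09S_t}{\sqrt\sigma}\le-0.04\sqrt\sigma .
\]
This gives $\sqrt\sigma(1+p_t)\le2\sqrt\sigma\exp(-0.08\sqrt\sigma)\le0.01$. As $u_t\ge\tanh0.4>0.37$, we get $\lambda_t=1$. Thus $g_p=0.01/\sqrt\sigma$ while $p_t<0$, which proves the result.
\end{proof}

So two states are enough to force $\phi(\pi_T)=\Omega(S_T^{-1/2})$ for large $S_T$. To cover all iterates, we run the dyadic scales side by side.

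\begin{prop}\label{prop:budget}
Let $c_0=2^{-17}$. For each integer $B\ge1$, there is a $20$-regular function of at most $15B$ coordinates such that, for every schedule, $E_t\ge c_0\sqrt B$ whenever $S_t\le B$.
\end{prop}
\begin{proof}
For each power of two $\sigma\in[2^{14},B]$, take $\lceil\sqrt{\sigma B}\rceil$ copies of $f_\sigma$. This uses at most $4B/(1-2^{-1/2})\le14B$ coordinates. By Prop.~\ref{prop:two}, $E_t\ge0.01\sqrt B$ when $2^{14}\le S_t\le B$. Add $B$ coordinates with constant force $2^{-14}$. When $S_t\le2^{14}$, each of them contributes at least $2^{-14}(1-\tanh1)\ge c_0$.
\end{proof}

\begin{theorem}\label{thm:constant}
There is a universal constant $c>0$ such that, for all $T\ge1$ and $N\ge16T$, some admissible utility on $\mdp_N$ has the following property. For every constant step size, and for every schedule with $S_T\le800T$, OMD satisfies
\[
\min_{0\le t\le T}\phi(\pi_t)\ge c/\sqrt T .
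\]
\end{theorem}
\begin{proof}
Take the function of Prop.~\ref{prop:budget} with $B=T$, and add $T$ copies of $x\mapsto-x+2h(x)$ on new coordinates. The sum is $200$-regular, with $d\le16T$. In Prop.~\ref{prop:cube}, the steps of OMD are then $800$ times those of Eq.~\eqref{eq:cube}. So we must handle, in Eq.~\eqref{eq:cube}, schedules with $S_T\le T$ and constant steps $\alpha>1$.

In the first case, $E_t\ge c_0\sqrt T$ by Prop.~\ref{prop:budget}. In the second, the logit of each new coordinate alternates between $0$, where the force is $1$, and $\alpha$, where it is $-1$. Hence $E_t\ge T$. We conclude with Prop.~\ref{prop:cube}.
\end{proof}

The utility is chosen before the steps. The bound therefore survives tuning $\alpha$ on the problem itself, as well as any adaptive rule whose average step is at most $800$. On the same problem, FP satisfies Eq.~\eqref{eq:fp}.

\section{Long Steps do not Help}

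Prop.~\ref{prop:budget} leaves room for schedules with $S_T\gg T$, such as the silver one. We now turn their long steps against them. We cut time into blocks and give each block its own slow clock, which is wound up by the long step ending the previous block. The clocks then serve to reward, at each time, an action that OMD has discarded. Constants are not optimized.

\subsection{Cutting the Schedule}

Fix $\alpha_0,\dots,\alpha_{T-1}\ge0$. Given a set of \textbf{cuts} in $\{0,\dots,T-1\}$, we split $\{0,\dots,T\}$ just after each cut, which gives blocks $I_1,\dots,I_k$. For $i<k$, let $b_i$ be the step taken at the last time of $I_i$. For $i\le k$, let $G_i$ be the sum of the steps taken at all times of $I_i$ but the last, and let $H_i=1+G_i$.

Block $i$ will use a number of coordinates of order $e_iH_i$, for some integer $e_i$. Its final step will be able to wind up a number of order $e_ib_i^2$. The next result shows that $O(T)$ coordinates suffice overall.

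\begin{prop}\label{prop:cuts}
Let $K=10^{12}$ and $C_1=384K$. There are cuts and integers $e_1,\dots,e_k\ge2$ such that
\[
b_i\ge10\ \text{ and }\ Ke_{i+1}H_{i+1}\le e_ib_i^2\quad(i<k),\qquad\quad \sum_{i=1}^ke_iH_i\le C_1T .
\]
\end{prop}
\begin{proof}
Let $\Lambda=4K$. Among all subsets of $\{t:\alpha_t\ge\Lambda\}$, including the empty one, choose the cuts that minimize the cost $\prod_{i\le k}H_i\prod_{i<k}(\Lambda/b_i^2)$.

First, we bound $\sum_iH_i$. Consider a block $I_i$ with $m+1$ times, and sort the steps that make up $G_i$ as $\alpha_{(1)}\ge\dots\ge\alpha_{(m)}$. If $\alpha_{(r)}\ge\Lambda$, we may also cut at the $r$ largest ones. This replaces $H_i$ by $r+1$ numbers of sum at most $H_i$, whose product is at most $H_i(H_i/r)^r$ by the AM--GM inequality. The cost is multiplied by at most $\big(\Lambda H_i/(r\alpha_{(r)}^2)\big)^r$, so minimality gives $\alpha_{(r)}\le\sqrt{\Lambda H_i/r}$. Thus $\alpha_{(r)}\le\Lambda+\sqrt{\Lambda H_i/r}$ for every $r$, and
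\[
H_i\le1+\Lambda m+2\sqrt{\Lambda H_im}\le1+3\Lambda m+H_i/2 .
\]
Therefore $H_i\le6\Lambda|I_i|$, and $\sum_iH_i\le6\Lambda(T+1)\le48KT$.

Next, for $i\le j$, define
\[
U_{i,j}=\sum_{l=i}^jH_l,\qquad V_{i,j}=\prod_{l=i}^jH_l\prod_{l=i}^{j-1}\frac{\Lambda}{b_l^2}.
\]
We show that $V_{i,j}\le2^{j-i}U_{i,j}$ by induction on $j-i$, the case $i=j$ being trivial. Suppose that $b_l\le U_{i,j}$ for all $i\le l<j$. Removing these cuts merges the blocks into one with $H\le(1+j-i)U_{i,j}$, and minimality gives $V_{i,j}\le H\le 2^{j-i}U_{i,j}$. Otherwise, some $b_l$ exceeds $U_{i,j}$. Then $\Lambda/b_l^2\le1/b_l<1/U_{i,j}$, and
\[
V_{i,j}=V_{i,l}\,V_{l+1,j}\,\Lambda/b_l^2\le2^{j-i-1}U_{i,j}.
\]

Finally, set $e_k=2$ and $e_i=2+\lfloor Ke_{i+1}H_{i+1}/b_i^2\rfloor$ for $i<k$. Only the bound on the sum remains to be checked. Unrolling $e_iH_i\le2H_i+(KH_i/b_i^2)\,e_{i+1}H_{i+1}$ gives
\[
\sum_ie_iH_i\le2\sum_{i\le j}4^{-(j-i)}V_{i,j}\le2\sum_{i\le j}2^{-(j-i)}U_{i,j}\le8\sum_lH_l\le C_1T.\qedhere
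\]
\end{proof}

\subsection{A Relay Between Blocks}

Fix the cuts and the integers of Prop.~\ref{prop:cuts}. Let $A=1000$ and $n_i=\lceil6Ae_iH_i\rceil$. We use disjoint groups of coordinates:
\begin{itemize}
\item a clock $Y_i$ of size $n_i$, for $1\le i\le k$;
\item a timer $Z_i$ of size $e_i$, for $1\le i\le k$;
\item a latch $W_i$ of size $2n_i$, for $2\le i\le k$.
\end{itemize}
We write $y_i,z_i,w_i$ for the averages of $x$ over these groups. Our functions depend only on these averages, so the coordinates of a group share the same logit at all times. For thresholds $\bar y_i,\bar z_i,y_i^*$ to be chosen, define
\begin{align*}
a_i&=2\delta+A(y_i-\bar y_i)+\bar z_i-z_i,\\
\chi_i&=6\delta-a_i-\kappa_i(y_{i+1}+2w_{i+1}),\\
f_i&=2e_i\,h\big(A(y_i-y_i^*)+z_i\big)+(e_i-1)\,h\big(a_i+\xi_ih(\chi_i)\big).
\end{align*}
For the last block, we set $\kappa_k=\xi_k=0$ and $y_{k+1}=w_{k+1}=0$. For $i<k$, we set
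\begin{equation}
\kappa_i=\frac{\delta b_i}{3},\qquad
\xi_i=\frac{n_{i+1}}{(e_i-1)\kappa_ib_i}\le\frac{42A\,e_{i+1}H_{i+1}}{\delta\, e_ib_i^2}\le\frac{42A}{\delta K}\le\frac\delta A .\label{eq:xi}
\end{equation}

Informally, the clock $y_i$ decreases during block $i$. It first pushes the logit of the timer down, then pushes it back up, so that $z_i$ leaves $-1$ just before the end of the block. Only then does $\chi_i$ become positive. The next clock thus feels a force during the long step $b_i$, but has almost no time to move before it. The latch records that this step has occurred, and keeps $f_i$ inactive afterwards. The outcome is that the affine functions $a_i$ indicate the current block.

\begin{prop}\label{prop:relay}
Let $i(t)$ be the index of the block containing $t$, and consider the recursion
\begin{equation}
\theta_0=0,\qquad x_t=\tanh\theta_t,\qquad\theta_{t+1}=\theta_t-\alpha_t\nabla\big(f_1+\dots+f_k+a_{i(t)}\big)(x_t).\label{eq:relay}
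\end{equation}
The thresholds can be chosen so that, for all $t\le T$,
\[
a_{i(t)}(x_t)\ge2\delta\qquad\text{and}\qquad a_j(x_t)\le-2\delta\quad\text{for } j\ne i(t).
\]
Moreover, $\|\nabla a_i\|^2\le A/e_i$, and $f_1+\dots+f_k$ is $(14A/\delta)$-regular.
\end{prop}
\begin{proof}
We study the simpler recursion in which only $f_i+a_i$ acts at the times of $I_i$. We then check that the other gradients vanish along it, so that it coincides with Eq.~\eqref{eq:relay}.

We choose the thresholds block by block. At the first time $t_0$ of $I_i$, the logits of $Z_i$, $Y_{i+1}$ and $W_{i+1}$ are zero. The logit of $Y_i$ is zero if $i=1$, and we show inductively that it lies in $[1,1.1]$ if $i\ge2$. We drop the index $i$ and use primes for $i+1$. Let $t_1$ be the last time of $I$, and $\tau_t=S_t-S_{t_0}$, so that $\tau_{t_1}=G$. Write
\[
v=\frac{Ae}{n}\in\Big[\frac1{7H},\frac1{6H}\Big],\quad
\lambda=h'\big(A(y-y^*)+z\big),\quad \nu=h'(\chi),\quad \zeta=\Big(1-\frac1e\Big)\xi\nu\in\Big[0,\frac\delta A\Big].
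\]
Wherever $a\ge\delta$, the forces exerted by $f+a$ on the coordinates of each group are
\begin{equation}
g_Z=1-2\lambda-\zeta,\qquad g_Y=-v(1+2\lambda-\zeta),\qquad g_{Y'}=g_{W'}=\nu/b,\label{eq:forces}
\end{equation}
the last two being absent if $i=k$.

\emph{Step 1: choice of the thresholds.} Call reference motion the evolution of $(Y,Z)$ over $I$ under Eq.~\eqref{eq:forces} with $\zeta$ replaced by $0$. It depends continuously on $y^*$, and does not depend on $\bar y$ or $\bar z$. If $y^*=2$, then $\lambda=0$ throughout, and the logit of $Z$ at $t_1$ is $G$. If $y^*=-2$, then $\lambda=1$ throughout, and this logit is $-G$.

When $G\le1$, we take $y^*=2$. When $G>1$, the intermediate value theorem gives a $y^*$ for which this logit is $1$. In both cases, we let $\bar y,\bar z$ be the reference values of $y,z$ at $t_1$. Then $\bar z=\tanh(\min\{G,1\})$, and $a=2\delta$ at $t_1$.

In the reference motion, the logit of $Y$ is nonincreasing and loses at most $3vG\le1/2$. It stays in $[-1/2,1.1]$, where $\tanh'\ge1/3$. If $G>1$, then $H\le2G$, so for $j,t\in I$,
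\begin{equation}
\tau_t-\tau_j\ge G/4\quad\Longrightarrow\quad A(y_j-y_t)\ge\frac{Av}{3}\cdot\frac G4\ge\frac{A}{168}>5.\label{eq:clock}
\end{equation}
We claim that, in the reference motion,
\begin{equation}
a<6\delta\text{ at time }t\in I\quad\Longrightarrow\quad G-\tau_t\le1\ \text{ and }\ A(y_t-y^*)\le-1.\label{eq:window}
\end{equation}
This is clear if $G\le1$, so let $G>1$. We must have $\tau_t\ge3G/4$, since otherwise Eq.~\eqref{eq:clock} applied to $t$ and $t_1$ gives $a\ge5-2$. Suppose that $A(y_t-y^*)>-1$. By Eq.~\eqref{eq:clock}, $\lambda_j=1$ at every time $j\in I$ with $\tau_j\le G/2$. The steps taken at these times sum to at least $G/2$. The logit of $Z$ at $t_1$ is then nonpositive, a contradiction. Hence $A(y_t-y^*)\le-1$, and $\lambda=0$ from $t$ on. The logit of $Z$ at $t$ is therefore $1-(G-\tau_t)$. If it were negative, we would have $a\ge\bar z=\tanh1>6\delta$. This proves Eq.~\eqref{eq:window}.

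\emph{Step 2: the motion within the block.} Let $t_*\le t_1$ be the first time of $I$ at which the reference motion has $a<6\delta$. Before $t_*$, by induction, $y'=w'=0$, $\chi\le0$ and $\nu=0$. So the actual motion agrees with the reference up to time $t_*$.

We claim that, for $t_*\le t\le t_1$, the actual logits of $Z$ and $Y$ are the reference ones shifted by $-\varepsilon_t$ and $+v\varepsilon_t$ respectively, where
\[
\varepsilon_t=\sum_{t_*\le j<t}\alpha_j\zeta_j\in[0,\delta/A].
\]
The bound on $\varepsilon_t$ follows from $G-\tau_{t_*}\le1$, and the claim follows by induction on $t$. Indeed, $y$ is nonincreasing in both motions, so $\lambda=0$ in both by Eq.~\eqref{eq:window}. The reference value of $a$ then decreases to $2\delta$, and the shifts can only increase $a$. So Eq.~\eqref{eq:forces} applies at time $t$, which gives the claim at time $t+1$. In particular, $a\ge2\delta$ throughout $I$, and at $t_1$ we have $a\le2\delta+(Av+1)\delta/A\le3\delta$.

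Now let $i<k$. As $G-\tau_{t_*}\le1$, the common logit of $Y'$ and $W'$ lies in $[0,1/b]$ at all times of $I$. At $t_1$, this gives $\chi\ge6\delta-3\delta-3\kappa/b=2\delta$, so $\nu=1$. The step $b$ thus brings this logit into $[1,1+1/b]\subset[1,1.1]$, as required for the next block. The same step raises the logit of $Z$ to at least $-\delta/A+b(1-\delta/A)\ge9$. So $z$ goes from at most $\tanh1<0.77$ to more than $0.99$, while $y$ decreases. At time $t_1+1$, we therefore have $a\le3\delta-0.22\le-2\delta$, and still $A(y-y^*)\le-1$.

\emph{Step 3: outside the block.} We show that, at every time $t\notin I$,
\begin{equation}
a\le-2\delta,\qquad A(y-y^*)+z\le0,\qquad y'+2w'\ge0.\label{eq:off}
\end{equation}
Before $I$, which requires $i\ge2$, we have $z=y'=w'=0$, and $y\le0.1$ by Step~2 for block $i-1$. We also have $y^*\ge\bar y\ge\tanh(1/2)>0.46$, the first inequality being given by Eq.~\eqref{eq:window} at $t_1$. This implies Eq.~\eqref{eq:off}. After $I$, the groups $Y$, $Z$ and $W'$ no longer move. The first two inequalities thus persist from time $t_1+1$, and $y'+2w'\ge-1+2\tanh1>0$.

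By Eq.~\eqref{eq:off}, $a+\xi h(\chi)\le a+\xi(6\delta-a)\le0$. Both terms of $f_i$ therefore have zero gradient at $x_t$ for $t\notin I_i$. The simpler recursion is thus Eq.~\eqref{eq:relay}, and the inequalities on the $a_j$ are proved.

\emph{Step 4: regularity.} Each $f_i$ is convex, because $h$ is convex and nondecreasing. We have
\[
\|\nabla a\|^2=\|\nabla(Ay+z)\|^2=\frac{A^2}{n}+\frac1e\le\frac Ae ,
\]
and, for $i<k$, by Eq.~\eqref{eq:xi},
\[
(e-1)\xi\|\nabla\chi\|^2=(e-1)\xi\Big(\|\nabla a\|^2+\frac{3\kappa^2}{n'}\Big)\le A+\delta .
\]
So $\psi=a+\xi h(\chi)$ satisfies $(e-1)\|\nabla\psi\|^2\le2A+2\xi(A+\delta)\le3A$ everywhere. The gradient of the first term of $f_i$ is $(2A/\delta)$-Lipschitz. That of the second, $(e-1)h'(\psi)\nabla\psi$, has Lipschitz constant at most $(3A+A+\delta)/\delta$. All partial derivatives of $f_i$ are at most $3$ in absolute value, so $f_i$ is $(7A/\delta)$-regular. The $f_i$ with odd $i$ involve disjoint coordinates, and so do those with even $i$. This gives the stated constant.
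\end{proof}

\subsection{The Lower Bound}

It remains to realize the time-dependent term $a_{i(t)}$ with a single convex function, and to convert the relay into exploitability.

\begin{theorem}\label{thm:general}
There are universal constants $c,C>0$ such that the following holds. For every $T\ge1$, every $N\ge CT$ and every schedule $\alpha_0,\dots,\alpha_{T-1}\ge0$, there is an admissible utility on $\mdp_N$ for which OMD satisfies
\[
\min_{0\le t\le T}\phi(\pi_t)\ge\frac{c}{\sqrt T}\qquad\text{and}\qquad\min_{0\le t\le T}\sub(\pi_t)\ge\frac{c^2}{9T}.
\]
\end{theorem}
\begin{proof}
For an arbitrary schedule, we construct an $L$-regular function of at most $CT$ coordinates such that $E_t\ge c_0\sqrt T$ for all $t\le T$, with $L$ and $C$ universal. Applying this to the schedule $(\alpha_t/(4L))$ and using Prop.~\ref{prop:cube} gives the first bound, with $c=c_0/(8LC)\le1$. The second follows from Eq.~\eqref{eq:sqrt}, which yields $\phi\le3\sqrt{\sub}$ when $\sub\le1$.

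We add to the relay two groups $P_1,P_2$ of $T$ coordinates each, with averages $p_1,p_2$. Call a block \emph{late} if $S_t\ge(C_1+4)T$ at its first time. We first describe the intended trajectory. The relay follows Eq.~\eqref{eq:relay}. At the first time of a late block $I_i$, we let $m(i)\in\{1,2\}$ be the index of a group $P_m$ with the smaller logit. The force on $P_{m(i)}$ is $+1/\sqrt T$ at the times of that block. In every other case, the force on $P_1$ and $P_2$ is $-3/\sqrt T$.

The two logits sum to at most $-2S_t/\sqrt T$. The logit of $P_{m(i)}$ is therefore at most $-(C_1+4)\sqrt T$ at the first time of a late block $I_i$. As $G_i\le C_1T$, it is at most $-4\sqrt T$ at all times of $I_i$. At these times,
\begin{equation}
4\sqrt T\,(1+p_{m(i)})\le8\sqrt T\exp(-8\sqrt T)\le\delta.\label{eq:dead}
\end{equation}
Define the affine functions $\ell_i=a_i-4\sqrt T(1+p_{m(i)})$ if $I_i$ is late, and $\ell_i=a_i$ otherwise. They satisfy $\|\nabla\ell_i\|^2\le A+16\le2A$. By Prop.~\ref{prop:relay} and Eq.~\eqref{eq:dead}, along the intended trajectory,
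\begin{equation}
\ell_{i(t)}(x_t)\ge\delta,\qquad \ell_j(x_t)\le-2\delta\quad\text{for }j\ne i(t).\label{eq:margin}
\end{equation}
Consider the Moreau envelope
\[
f_0(x)=\min_{x'}\Big\{\max_i\ell_i(x')+\frac A\delta\|x-x'\|^2\Big\}.
\]
It is convex, and its gradient is $\frac{2A}{\delta}(x-x')$, with $x'$ the minimizer. This gradient is $(2A/\delta)$-Lipschitz and lies in the convex hull of the $\nabla\ell_i$. Moving from $x_t$ to $x'=x_t-\frac{\delta}{2A}\nabla\ell_{i(t)}$ changes each $\ell_j$ by at most $\delta$. By Eq.~\eqref{eq:margin}, $\ell_{i(t)}$ is still the largest at $x'$, so $x'$ satisfies the optimality condition. Hence $\nabla f_0(x_t)=\nabla\ell_{i(t)}$.

Now let
\[
f=f_0+f_1+\dots+f_k+3\sqrt T\,(p_1+p_2).
\]
This function is $L$-regular with $L=17A/\delta$. Its force at each intended point $x_t$ is the intended one, so Eq.~\eqref{eq:cube} generates the intended trajectory. In a late block $I_i$, the $T$ coordinates of $P_{m(i)}$ are negative and have force $1/\sqrt T$. Thus $E_t\ge\sqrt T$.

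In any other block, $S_t\le B:=(2C_1+4)T$. Adding the function of Prop.~\ref{prop:budget} on new coordinates gives $E_t\ge c_0\sqrt T$ at these times too. The total number of coordinates is at most
\[
\sum_i(3n_i+e_i)+2T+15B\le(22AC_1+30C_1+62)\,T,
\]
which concludes the proof.
\end{proof}

The second bound separates two geometries. For any admissible utility, projected gradient ascent over $M$ with the silver schedule has suboptimality $O(T^{-1.27})$ at the horizons $T=2^j-1$~\citep[Thm.~1]{bok}. No schedule brings OMD below order $1/T$ on the same class. Our timer stores its delay in a large negative logit, which a projected method does not retain.

\section{Matching Upper Bounds}

We finally check that the lower bounds are tight, and that they come from the undiscounted sum in OMD. For $\omega\ge0$, consider the update
\begin{equation}
Q_{t+1}=\frac{Q_t+4\,q_{\pi_t,\rc(\cdot,\mu_{\pi_t})}}{1+4\omega}.\label{eq:forget}
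\end{equation}
For $\omega=0$, this is OMD with $\alpha=4$. For $\omega>0$, it is the usual entropy-regularized variant (\textit{e.g.},~\citep{vieillard}). The proof below is the standard relative smoothness argument~\citep{bauschke,lu}, given for completeness.

\begin{prop}\label{prop:upper}
Let $F$ be admissible on $\mdp_N$, and $T\ge2$. If $\omega=0$, then $\sub(\pi_T)\le\frac{\ln2}{4T}$ and $\phi(\pi_T)\le1/\sqrt T$. If $1+4\omega=T^{2/T}$, then $\phi(\pi_T)\le(3+\ln T)/T$.
\end{prop}
\begin{proof}
Let $\hc(\pi)$ be the entropy and $D(\pi,\pi')$ the KL divergence, both averaged over states. Let $F_\omega(\pi)=F(\mu_\pi)+\omega\hc(\pi)$. Pinsker's inequality gives $D(\pi,\pi')\ge N\|\mu_\pi-\mu_{\pi'}\|^2$. As $\beta\le N/2$, we get $\frac\beta2\|\mu_\pi-\mu_{\pi'}\|^2\le\frac14D(\pi,\pi')$. The policy $\pi_{t+1}$ maximizes
\[
\pi\mapsto\langle\mu_\pi,\nabla F(\mu_{\pi_t})\rangle+\omega\hc(\pi)-\tfrac14D(\pi,\pi_t),
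\]
and any $\pi$ falls short of the maximum by exactly $(\frac14+\omega)D(\pi,\pi_{t+1})$. With the concavity and smoothness of $F$, this gives
\begin{equation}
F_\omega(\pi)-F_\omega(\pi_{t+1})\le\tfrac14D(\pi,\pi_t)-(\tfrac14+\omega)D(\pi,\pi_{t+1}).\label{eq:three}
\end{equation}
Let $\omega=0$. Taking $\pi=\pi_t$ shows that the utility is nondecreasing. Taking $\pi$ optimal and summing gives the bound on $\sub(\pi_T)$, as $D(\pi,\pi_0)\le\ln2$. Eq.~\eqref{eq:sqrt} then bounds $\phi(\pi_T)$.

Now let $1+4\omega=T^{2/T}$, so that $\omega\le(\ln T)/T$, and let $\pi_\omega$ maximize $F_\omega$. By Eq.~\eqref{eq:three}, $D(\pi_\omega,\pi_T)\le T^{-2}\ln2$. By the optimality conditions, $\pi_\omega$ maximizes $\langle\mu_\pi,\nabla F(\mu_{\pi_\omega})\rangle+\omega\hc(\pi)$, so $\phi(\pi_\omega)\le\omega\ln2$. As rewards lie in $[-1,1]$,
\[
\phi(\pi_T)-\phi(\pi_\omega)\le\beta R\|\mu_{\pi_T}-\mu_{\pi_\omega}\|+\|\mu_{\pi_T}-\mu_{\pi_\omega}\|_1\le3\sqrt{D(\pi_\omega,\pi_T)}\le3/T.\qedhere
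\]
\end{proof}

Together with Thm.~\ref{thm:general}, this determines the optimal worst-case exploitability of OMD on $\mdp_N$, for $N\ge CT$:
\[
\inf_{\alpha_0,\dots,\alpha_{T-1}\ge0}\ \ \sup_{F\text{ admissible}}\ \ \min_{t\le T}\phi(\pi_t)=\Theta\big(T^{-1/2}\big).
\]
The same holds with the last iterate in place of the best one. Also, with $\alpha=4$ and the utility of Thm.~\ref{thm:constant}, both sides of Eq.~\eqref{eq:sqrt} are of order $T^{-1/2}$ at $\pi_T$. The conversion of~\citet{geist} is thus tight, up to a constant, on the output of OMD.

\section{Conclusion}

We have shown that OMD cannot guarantee an exploitability below order $1/\sqrt T$ on smooth CURL problems, with any predetermined step sizes and at any iterate. FP guarantees order $1/T$. This does not contradict the experiments of~\citet{geist}, but it shows that the advantage they observe must rely on more than concavity and smoothness. On our MDPs, slightly discounting past values closes the gap up to a logarithm.

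Our hard problems depend on $T$, and those that cover all iterates have $\Theta(T)$ states. Thm.~\ref{thm:general} also lets the utility depend on the schedule, so it does not cover randomized or adaptive steps of unbounded size. Whether such steps help OMD remains open, as does the best schedule for a fixed number of states.

\end{document}
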